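# Deciding Identifiability of Noisy-Or Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the identifiability of a bipartite noisy-or network can always be certified from its structure. Halpern & Sontag (2013) gave one certificate, the valid schedule, which guarantees that third-order moments determine the parameters whatever their values. We show that no short certificate covers all identifiable structures unless NP = coNP. Deciding identifiability from third-order moments is complete for the universal theory of the reals, even when each hidden variable has at most seven children. The problem remains coNP-hard for every higher order and for the full joint distribution. We also settle the part of the QMR-DT network that schedules do not reach. Third-order moments identify it except on an explicit set of measure zero, on which they can fail, and fourth-order moments always identify it.

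## 1 Introduction

We study when the parameters of a bipartite noisy-or network are determined by its observed variables. The standard example is QMR-DT (Shwe *et al.*, 1991), in which hidden diseases cause observed symptoms. Experts supply the edges, and one would like to know, before collecting data, whether unlabeled patient records can supply the numbers.

Halpern & Sontag (2013) give a sufficient condition. A *valid schedule* is an order in which to learn diseases from singly-coupled triplets of symptoms, subtracting the diseases already learned. It depends only on the graph, is easy to check, and proves identifiability at every parameter value. The last property is what permits a sample bound that is uniform over all parameters bounded away from 0 and 1. A single pair of indistinguishable settings rules out such a bound.

Schedules do not always exist, and the one found for QMR-DT stops two diseases short. It is natural to add further rules, and then to ask whether the process can be finished. *Is there a richer kind of schedule that certifies every identifiable structure?*

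We show that there is not, unless NP = coNP. For third-order moments, identifiability is exactly as hard as deciding that a system of polynomial equations has no real solution (Theorem 1). For every higher order, and for the full distribution, it is coNP-hard (Theorem 2).

The difficulty is that the input is a bare graph. A reduction cannot fix a parameter, tie two parameters together, or specify a moment. We therefore compute with the *differences* between two parameter settings that have the same moments. We find small subnetworks that force these differences to be equal, to have opposite signs, or to describe collinear points. The lemma behind the first of these also resolves the last two diseases of QMR-DT (Theorem 3).

## 2 Background

A *structure* assigns to each disease $i$ a set $C_i$ of symptoms, its children. The diseases are independent, with priors $p_i$. Each edge has a failure probability $f_{i,j}$, and each symptom has a noise failure probability $f_{0,j}$. All of these parameters lie in $(0,1)$.

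Write $r_i=p_i/(1-p_i)$ and $f_{i,S}=\prod_{j\in S\cap C_i}f_{i,j}$. The probability that all symptoms in $S$ are absent is the negative moment (Heckerman, 1990)

$$\bar M_S=\prod_{j\in S}f_{0,j}\prod_i I_{i,S},\qquad I_{i,S}=\frac{1+r_if_{i,S}}{1+r_i}.\tag{1}$$

The negative moments with $|S|\le k$ carry the same information as the marginals of at most $k$ symptoms.

**Definition 1.** *A structure is $k$-identifiable if the map from its parameters to $(\bar M_S)_{|S|\le k}$ is injective. The case $k=\infty$ is identifiability from the full distribution.*

No two diseases in our constructions have the same children, so relabeling plays no role.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. The complementary class $\forall\mathbb R$ lies between coNP and PSPACE. We use two standard results.

- **(A)** Deciding whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=z$ has a real solution is $\exists\mathbb R$-complete (see Schaefer & Štefankovič, 2017).
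- **(B)** Deciding whether a 3-uniform hypergraph has a 2-coloring with no monochromatic edge is NP-complete (Lovász, 1973).

### 2.1 Related Work

Work on noisy-or networks has concentrated on sufficient conditions. These include valid schedules, the quartet tests of Jernite *et al.* (2013), and the small-prior regime of Arora *et al.* (2017). Allman *et al.* (2009) treat generic identifiability of latent structure models, and Gordon *et al.* (2023) treat local identifiability of a related product model. We know of no earlier hardness result for the identifiability of a noisy-or structure.

In some neighboring models, identifiability at all parameter values has a simple characterization. This holds for acyclic linear structural equation models (Drton *et al.*, 2011) and for the DINA model of cognitive diagnosis (Gu & Xu, 2019). Our results rule out an analogue for noisy-or networks, unless NP = coNP.

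Two hardness results are closest to ours. Dörfler *et al.* (2024) prove $\forall\mathbb R$-hardness for linear structural equation models when a covariance matrix is part of the input, and they encode equations in its entries. Zubia & Jansen (2026) prove $\forall\mathbb R$-completeness for a class of parameterized hidden Markov models. For their mask parameterizations, the nearest analogue of a bare structure, they prove coNP-hardness and leave $\forall\mathbb R$-completeness open.

We borrow several ideas. The second- and third-order interactions below are, up to sign, the pointwise mutual informations of Arora *et al.* (2017). Standardizing the hidden variable is classical in latent class analysis. A switch variable that plants a trivial solution appears in Dörfler *et al.* (2024). Arithmetic by collinearity goes back to von Staudt and underlies Mnëv (1988). The sign constraints of Section 4 are those of Klee *et al.* (1984).

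## 3 Identifiability from Third-Order Moments

We first express identifiability in terms of differences between two settings. We then show how to impose linear constraints on these differences and how to hide a chosen triplet. Together, these tools give the reduction.

### 3.1 Comparing Two Settings

A *setting* $\theta$ gives the priors and failure probabilities of the diseases. For $|S|\ge2$, the *interaction* of disease $i$ on $S$ is

$$\kappa^i_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log I_{i,T}.$$

It vanishes unless $S\subseteq C_i$. Two settings have *discrepancies*

$$\delta^i_S=\kappa^i_S(\theta)-\kappa^i_S(\theta'),\qquad \Delta_S=\sum_i\delta^i_S.$$

Exchanging the settings negates all discrepancies. A parameter or disease is *unchanged* if it is the same in both. A set is *private* if it is contained in exactly one $C_i$, in which case $\Delta_S=\delta^i_S$.

**Lemma 1.** *A structure fails to be $k$-identifiable if and only if some two distinct settings have $\Delta_S=0$ whenever $2\le|S|\le k$.*

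*Proof.* Taking alternating sums of $\log\bar M_T$ is an invertible transformation. For $|S|\ge2$ the noise cancels, leaving $\sum_i\kappa^i_S$. Given two settings, we can choose the noise so that the first-order moments agree, by taking $\bar M_j$ below both values of $\prod_iI_{i,j}$. Given one setting, the first-order moments determine the noise. ∎

Now fix a disease and drop its index. Put

$$t=\sqrt r,\qquad s=t-\frac1t,\qquad u_j=\frac{t(1-f_j)}{1+rf_j}.$$

The numbers $s$ and $u_j$ are coordinates on the parameters. Their range is $0<u_j<t$, or equivalently

$$u_j>0,\qquad s>u_j-1/u_j.\tag{2}$$

Let $Z=t$ when the disease is absent and $Z=-1/t$ when it is present. The first three moments of $Z$ are $0,1,s$, and $I_S/\prod_{j\in S}I_j=\mathbb E\prod_{j\in S}(1+u_jZ)$. Hence

$$e^{\kappa_{ab}}=1+u_au_b,\qquad e^{\kappa_{abc}}=\frac{1+u_au_b+u_au_c+u_bu_c+s\,u_au_bu_c}{(1+u_au_b)(1+u_au_c)(1+u_bu_c)}.\tag{3}$$

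We use two consequences without comment. If $\delta$ vanishes on a triplet of children and on its three pairs, then the prior and those three failure probabilities are unchanged. If the prior and $f_a$ are unchanged and $\delta_{ab}=0$, then $f_b$ is unchanged.

For a set $T$ of children other than $a$ and $b$, Möbius inversion gives

$$\sum_{T'\subseteq T}\kappa_{\{a,b\}\cup T'}=\log g_{ab}(rf_T),\qquad g_{ab}(\rho)=\frac{(1+\rho)(1+\rho f_af_b)}{(1+\rho f_a)(1+\rho f_b)}.\tag{4}$$

This function satisfies

$$\frac1{g_{ab}(\rho)-1}=\frac{\rho^{-1}+f_a+f_b+\rho f_af_b}{(1-f_a)(1-f_b)}.\tag{5}$$

In particular $g_{ab}>1$, and for $\rho\ne\rho'$,

$$g_{ab}(\rho)=g_{ab}(\rho')\iff \rho\rho'f_af_b=1.\tag{6}$$

### 3.2 Stars and Hinges

A *star* is a disease with a distinguished child $z$ and a set $K$ of further children. It will copy one real number to all pairs in $K$.

**Lemma 2.** *Consider the condition that $\delta_{za}=\delta_{zab}=0$ for all distinct $a,b\in K$.*

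*(a) Suppose it holds and $|K|\ge3$. Then either the prior and the failure probabilities on $K\cup\{z\}$ are unchanged, or $u_a=u$ and $u'_a=u'$ for all $a\in K$, with $u\neq u'$.*

*(b) The second alternative is impossible if also $\delta_{zabc}=0$ for some distinct $a,b,c\in K$.*

*(c) Let $|K|\ge2$ and $x\in\mathbb R$. The condition can be met with $\delta=x$ on all pairs in $K$ and $\delta=0$ on all triplets in $K$. It can also be met with $\delta=x$ on all triplets in $K$.*

*Proof.* (a) The products $\xi_a=u_au_z$ are unchanged. With $A=s/u_z$ and $B=1/u_z^2$, Eq. 3 shows that

$$\frac{\xi_a+\xi_b+A\xi_a\xi_b}{1+B\xi_a\xi_b}\tag{7}$$

is also unchanged. Clearing denominators and dividing by $\xi_a\xi_b$ gives

$$(A-A')+(B'-B)(\xi_a+\xi_b)+(AB'-A'B)\xi_a\xi_b=0.$$

If $B=B'$, then $A=A'$, which is the first alternative.

Suppose $B\ne B'$ and $\xi_b\ne\xi_c$, and take a third child $a\in K$. The last equation is affine in $\xi_b$ and also holds at $\xi_c$, so both of its coefficients vanish. The constant coefficient gives $A'=A+(B'-B)\xi_a$. The linear one then gives $1+A\xi_a-B\xi_a^2=0$. This says $s=u_a-1/u_a$, contrary to Eq. 2. So all $\xi_a$ are equal, and $B\neq B'$ gives $u\neq u'$.

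(b) In the second alternative, the failure probabilities on $K$ have common values $f$ and $f'$. Let $H(x)=(1+rf_zx)/(1+rx)$. The interactions containing $z$ determine $H(x)/H(1)$ at $x=1,f,f^2,f^3$.

Since $H$ is a Möbius map, these values determine the cross-ratio $f/(1+f)^2$, so $f=f'$. The two maps $H/H(1)$ now agree at four points and therefore coincide. Their pole and zero give $r=r'$ and $f_z=f'_z$. This contradicts $u\ne u'$.

(c) Let $u_a=u$ on $K$, and put

$$\xi=uu_z,\qquad y=\frac1{1+u^2},\qquad \mu=\frac{2+su}{1+u^2}.$$

Eq. 7 equals $\xi\mu$, so the condition says that $\xi$ and $\mu$ are unchanged. By Eq. 2, every $y\in(0,1)$ and $\mu>1$ is allowed when $\xi$ is small. Inside $K$, Eq. 3 becomes

$$e^{\kappa_{ab}}=1/y,\qquad e^{\kappa_{abc}}=y\bigl(\mu-(\mu-1)y\bigr).$$

Thus, for $y\ne y'$,

$$\delta_{abc}=0\iff y+y'=\frac{\mu}{\mu-1}.\tag{8}$$

For the first claim, choose $y'/y=e^x$ with $y+y'>1$, and solve Eq. 8 for $\mu$. For the second, take $\mu=2$, so that $e^{\kappa_{abc}}$ ranges over $(0,1)$. ∎

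Under the hypothesis of (a), all pairs in $K$ have the same discrepancy. We call it the *value* of the star. It is zero exactly when the star is unchanged.

A *mask* on a pair is a disease whose children are that pair and one new symptom. By (c), it can have any discrepancy on the pair and none elsewhere.

A *hinge* is a disease with four children, divided into two *ends* $ab$ and $cd$. It transmits a sign and forgets the magnitude.

**Lemma 3.** *Suppose a hinge has zero discrepancy on $ac,ad,bc,bd$ and on its triplets. Then it is unchanged or $\delta_{ab}\delta_{cd}<0$. Conversely, whenever $\alpha\beta<0$, there are settings with $\delta_{ab}=\alpha$, $\delta_{cd}=\beta$ and all other discrepancies zero, including $\delta_{abcd}$.*

*Proof.* The four pairs force $u_a,u_b$ to be multiplied by some $\lambda>0$ and $u_c,u_d$ to be divided by it. If $\lambda\ne1$, the ends have opposite signs. If $\lambda=1$, a triplet determines $s$.

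For the converse, let $e_1,\dots,e_4$ be the elementary symmetric polynomials in $u_a,\dots,u_d$. When $e_4<1$, choose $s=(e_1+e_3)/(1-e_4)$, which satisfies Eq. 2. We claim that all interactions of order three and four then depend only on $e_4$.

Let $E_1,E_2,E_3$ be the elementary symmetric polynomials in $u_a,u_b,u_c$. Substitution gives

$$(1-e_4)(1+E_2+sE_3)=1+E_2+E_1E_3+E_3^2.$$

The right side is the denominator in Eq. 3. So every triplet has interaction $-\log(1-e_4)$.

Next, $tf_j=(t-u_j)/(1+tu_j)$, and

$$\prod_j(t-u_j)-\prod_j(1+tu_j)=t(1+t^2)\bigl((1-e_4)s-e_1-e_3\bigr)=0.$$

Hence $r^2f_af_bf_cf_d=1$. Replacing $T$ by its complement therefore changes $\log(1+rf_T)$ by $-\log(rf_T)$, an affine function of the indicator of $T$. Taking the alternating sum over the sets containing $d$ gives $\kappa_{abc}+\kappa_{abcd}=-\kappa_{abc}$. This proves the claim.

We may assume $\alpha>0>\beta$. For large $L$, put

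$$x=\frac{e^\alpha-1}{L-e^\alpha},\qquad w=\frac{e^{-\beta}-1}{L-e^{-\beta}}.$$

Let $(u_a^2,u_b^2,u_c^2,u_d^2)$ be $(Lx,Lx,w,w)$ in $\theta$ and $(x,x,Lw,Lw)$ in $\theta'$. The pair discrepancies are as required. Both settings have $e_4=Lxw$, which is below 1 for large $L$. ∎

### 3.3 Imposing Linear Constraints

Lemma 1 asks for zero discrepancy on pairs. We now replace that requirement by a linear system of our choice.

A *system* for a structure $G$ has a variable $x_P$ for each pair $P$ with a common parent, and may have auxiliary variables. It consists of equations $L=0$ and inequalities $L>0$, where each $L$ is a sum of variables with signs $\pm$, repetitions allowed. The system is *attained* if it has a solution, and $G$ has two settings, such that $\Delta_P=x_P$ for all $P$ and $\Delta=0$ on all triplets.

**Lemma 4.** *Given a 3-identifiable structure $G$ and a system for it, one can construct in polynomial time a structure $G^*$ that fails to be 3-identifiable exactly when the system is attained. The added diseases have at most seven children. In either case, third-order moments determine the parameters of $G^*$ outside a set of measure zero.*

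*Proof.* **Adding a switch.** Introduce a variable $v$. Replace each inequality $L>0$ by $\operatorname{sign}L=\operatorname{sign}v$, with signs in $\{-,0,+\}$. For every original variable $x$, also require $\operatorname{sign}(v+x)=\operatorname{sign}v$.

Now $v=0$ forces every variable to vanish. A solution with $v>0$ solves the original system, and every original solution extends by taking $v$ large.

Write each sign condition as two equations, $\alpha+v=0$ and $\beta-L=0$. Here $\alpha,\beta$ are new *hinge variables*, subject to $\alpha\beta<0$ or $\alpha=\beta=0$.

**Separating occurrences.** For each other variable $x$, with $N$ occurrences, introduce a chain $x_0=x,x_1,\dots,x_{4N+1}$ with equations $x_i+x_{i+1}=0$. For $q=1,\dots,N$, replace the $q$-th signed occurrence by $x_{4q}$ if it is $+x$ and by $x_{4q+1}$ if it is $-x$.

Every equation now says that a sum of distinct variables is zero. Each variable occurs in at most three equations, at most one of them outside its chain. Two variables share at most one equation.

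**The structure.** Give every equation a pair of symptoms, its *junction*. The first equation in the chain of $x_P$ receives $P$. Every other equation receives two new symptoms. Add the following diseases to $G$.

- For each chain variable other than the $x_P$ themselves, add a star with a new child $z$. Its set $K$ is the union of its junctions, padded with new symptoms to size six.
- For each $(\alpha,\beta)$, add a hinge whose ends are their two junctions.
- Mask each pair in a star's set $K$ that is not one of its junctions.

A star or hinge shares at most two children with any other star, hinge or disease of $G$. When it shares two, they form one of its junctions. Hence all triplets in added diseases are private, as are the pairs containing a child $z$ and the four cross pairs of each hinge.

**Correctness.** Suppose two settings of $G^*$ have zero total discrepancy on pairs and triplets. Their restrictions to $G$ have zero discrepancy on triplets, and we let $x_P$ be their discrepancy on $P$. Lemmas 2 and 3 give values to the remaining variables. At each junction, the vanishing total discrepancy is exactly the corresponding equation.

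If $v\ne0$, exchange the settings if necessary so that $v>0$. The original system is then attained. If $v=0$, all variables vanish. The stars and hinges are unchanged, hence so are the masks, and $G$ is unchanged because it is 3-identifiable. The settings therefore coincide.

Conversely, suppose the system is attained, and take $v$ large. Lemmas 2(c) and 3 realize all the variables, and the masks cancel the remaining pairs. The two settings differ because the star of $v$ has nonzero value.

Finally, suppose that star's failure probabilities on $K$ are not all equal in $\theta$. Lemma 2(a) forces $v=0$, so no other setting has the same moments. ∎

### 3.4 Erasing a Triplet

Lemma 4 still requires zero discrepancy on triplets. We need a subnetwork that absorbs an arbitrary discrepancy on one triplet. It will disturb pairs within that triplet, so it must also report the size of the disturbance.

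A *bridge* is a disease with children $\{h\}\cup A\cup B$, where $A=\{a_1,a_2,a_3\}$ and $B=\{b_1,b_2,b_3\}$.

**Lemma 5.** *Suppose a bridge has zero discrepancy on the triplets in $A\cup B$, and on $ab$ and $hab$ for all $a\in A$ and $b\in B$. Then only $f_h$ can change, and $\delta_{ha}$ is the same for all $a\in A$. Subject to these conditions, $\delta_{ha_1a_2}$ can take any real value.*

*Proof.* Apply Lemma 2(a) with $z=b_1$ and $K=A$. In the first alternative, the pairs $ab$ show that everything except possibly $f_h$ is unchanged.

In the second alternative $u_{b_1}$ changes, so the second alternative also holds for $z=a_1$ and $K=B$. Write $u_A,u_B$ for the common coordinates. The product $\xi=u_Au_B$ and the quantities $\mu_A,\mu_B$ from Lemma 2(c) are unchanged. Solving for $s$ in two ways gives

$$\mu_Au_A+\frac{\mu_A-2}{u_A}=s=\frac{\mu_B\xi}{u_A}+\frac{(\mu_B-2)u_A}{\xi}.$$

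The outer expressions agree at two distinct positive values of $u_A$. Hence $\mu_B=\xi\mu_A+2$ and $\mu_A=\xi\mu_B+2$. It follows that $\xi\ne1$ and $\mu_A=\mu_B=2/(1-\xi)$. Eq. 8 now gives $y+y'=2/(1+\xi)$ on both $A$ and $B$.

Write $u_A^2=\xi w$ and $u_B^2=\xi/w$, and define $w'$ likewise. The two equations become

$$(1-\xi)(w+w')=2-2\xi ww',\qquad (1-\xi)(w+w')=2ww'-2\xi.$$

They give $ww'=1$ and $w+w'=2$. So $w=w'$, a contradiction.

Thus only $f_h$ can change. If it does, Eqs. 4 and 6 give $r^2f_hf'_hf_af_b=1$ for all $a$ and $b$, so $f_a$ is constant on $A$. In either case $\delta_{ha}$ is constant on $A$.

For the last claim, take $0<\phi<1$ and $r>\rho>1/\phi$. Set $f_a=\phi$ on $A$, $f_b=1/\rho$ on $B$, $rf_h=1/\phi$ and $rf'_h=\rho$. The conditions hold by Eq. 6. As $\rho$ varies,

$$\delta_{ha_1a_2}=\log g_{a_1a_2}(1/\phi)-\log g_{a_1a_2}(\rho)$$

takes every value strictly between $0$ and $\log\frac{(1+\phi)^2}{4\phi}$. This bound tends to infinity as $\phi\to0$. Exchanging the settings gives the negative values, and equal settings give zero. ∎

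An *eraser* on a target triplet $\{h,a_1,a_2\}$ consists of a bridge, with $a_3,b_1,b_2,b_3$ new, and five stars. The stars have new children $z$, and their sets $K$ are

$$\{h,a_1,a_3\},\quad\{h,a_2,a_3\},\quad\{h,b_i,b_j\}\ \ (i<j).$$

Two settings of the eraser are *closed* if $\Delta$ vanishes on all of its triplets other than the target, on its pairs containing a child $z$, and on the pairs $ab$ with $a\in A$, $b\in B$. Each of these sets contains a new symptom, so only the eraser contributes to it.

**Lemma 6.** *Closed settings can contribute any real number to the discrepancy of the target. Their contributions to $ha_1$, $ha_2$ and $a_1a_2$ are always*

$$\Delta_{ha_3}-\Delta_{a_2a_3},\qquad \Delta_{ha_3}-\Delta_{a_1a_3},\qquad 0.$$

*If $\Delta$ also vanishes on all pairs containing a new symptom, the eraser is unchanged.*

*Proof.* For the first claim, use Lemma 5 on the target and cancel the bridge's other five nonprivate triplets by Lemma 2(c).

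Closed settings satisfy the hypotheses of Lemmas 2(a) and 5. The bridge has no discrepancy within $A\cup B$, so the stars have values $\Delta_{a_1a_3}$, $\Delta_{a_2a_3}$ and $\Delta_{b_ib_j}$. The bridge's common discrepancy on the pairs $ha$ is therefore $\Delta_{ha_3}-\Delta_{a_1a_3}-\Delta_{a_2a_3}$. Both remaining claims follow. ∎

### 3.5 Computational Complexity

**Theorem 1.** *Deciding whether a structure is 3-identifiable is $\forall\mathbb R$-complete. It remains hard when every disease has at most seven children and third-order moments are known to determine the parameters outside a set of measure zero.*

*Proof.* By Eq. 1, failure of 3-identifiability is an existential sentence of polynomial size. For hardness, we reduce problem (A) to this failure.

**A normal form.** Write every unknown as a difference of two unknowns greater than 1. Move negative terms across each equation and name the intermediate results. We obtain equations $xy=z$, $x+1=z$ and $x+y=z$ in unknowns greater than 1. Each can be expressed by constraints

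$$c=a+w(b-a),\tag{9}$$

where $a,b,c,w$ are unknowns or the constants $0,1$:

- $xy=z$ becomes $z=0+y(x-0)$.
- $x+1=z$ becomes $q=x\cdot x$ and $q=1+z(x-1)$, with $q$ new.
- $x+y=z$ becomes $q=x+1$ and $z=x+y(q-x)$, with $q$ new.

In every solution, each of these constraints has $b>a$.

**The structure $G$.** For each constraint, create a *line disease* with five new children $j_1,j_2,j_3,d,e$. Put an eraser on each of its triplets except $j_1j_2j_3$.

This structure is 3-identifiable. If all pair and triplet discrepancies vanish, the erasers are unchanged by Lemma 6, and then so are the line diseases.

**The system.** First include the pair equations required for the erasers to be closed. By Lemma 6, each pair discrepancy $\delta$ of a line disease is then an explicit signed sum of total pair discrepancies. We may therefore use it in the system.

Introduce auxiliary variables $\ell_0,\ell_1$, and $\ell_x$ for each unknown $x$, with $\ell_0>\ell_1>\ell_x>0$. For the line disease of Eq. 9, require $\delta=0$ on the three pairs in $j_1j_2j_3$, and

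$$(\delta_{dj_1},\delta_{dj_2},\delta_{dj_3})=(\ell_0,\ell_1,\ell_w),\qquad(\delta_{ej_1},\delta_{ej_2},\delta_{ej_3})=(\ell_a,\ell_b,\ell_c).$$

By Lemma 4, it suffices to show that this system is attained exactly when the constraints have a solution. For each symbol $x$, including $0$ and $1$, put $\tau_x=1/(e^{\ell_x}-1)$.

**Attainment gives a solution.** The triplet $j_1j_2j_3$ is private, so the prior and $u_{j_1},u_{j_2},u_{j_3}$ are unchanged. For $j\in\{j_1,j_2,j_3\}$, Eq. 3 gives

$$\left(\frac1{e^{\delta_{dj}}-1},\ \frac1{e^{\delta_{ej}}-1}\right)=\left(\frac{1/u_j+u'_d}{u_d-u'_d},\ \frac{1/u_j+u'_e}{u_e-u'_e}\right).\tag{10}$$

Both coordinates are affine in $1/u_j$. Hence the points

$$(\tau_0,\tau_a),\quad(\tau_1,\tau_b),\quad(\tau_w,\tau_c)\tag{11}$$

are collinear. Give each unknown $x$ the value $(\tau_x-\tau_0)/(\tau_1-\tau_0)$, which exceeds 1. Then $(0,a),(1,b),(w,c)$ are collinear, which is Eq. 9.

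**A solution gives attainment.** Set $\tau_x=1+x$ for every symbol. The resulting $\ell_x$ satisfy the inequalities. The points in Eq. 11 lie in the open positive quadrant, on a line of slope $\lambda=b-a>0$.

Choose a point $(X,Y)$ of that line, in the same quadrant and strictly to the left of all three. Write the points as $(X,Y)+\eta_i(1,\lambda)$ with $\eta_i>0$, and set

$$u_{j_i}=u'_{j_i}=\frac1{\eta_i},\quad u'_d=X,\quad u_d=X+1,\quad u'_e=\frac Y\lambda,\quad u_e=\frac{Y+1}\lambda.$$

Take $s=s'$ large enough for Eq. 2. Eq. 10 gives the required pair discrepancies, and $\delta_{j_1j_2j_3}=0$. By Lemma 6, closed settings of the erasers cancel the other nine triplets. ∎

## 4 Identifiability from Higher-Order Moments

By Lemma 2(b), fourth-order moments remove the ambiguity of a star, so one might hope that they make the problem easy. Hinges and masks, however, work at every order. We show that two nested diseases can take the place of a star, although they copy only a sign.

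### 4.1 Forks

A *fork* consists of a large disease with children $\{e\}\cup U$ and a small disease with children $U$. Its *ports* are the pairs $ea$ with $a\in U$.

**Lemma 7.** *Suppose the large disease has $\delta_S=0$ for all $S\ni e$ with $3\le|S|\le k$.*

*(a) If $k\ge5$ and $|U|=4$, all port discrepancies have the same sign.*

*(b) If $k=4$ and $|U|=12$, all but at most one have the same sign.*

*In both cases, if the common sign is zero, the large disease is unchanged.*

*Proof.* Write $g_a=g_{ea}$ and $\nu_a=e^{-\delta_{ea}}$. By Eq. 4,

$$g'_a(r'f'_T)=\nu_a\,g_a(rf_T)\qquad\text{for }T\subseteq U\setminus\{a\},\ |T|\le k-2.\tag{12}$$

We have $g_a(\rho)=H(\rho f_a)/H(\rho)$ for the Möbius map $H(\rho)=(1+\rho f_e)/(1+\rho)$. This map preserves the cross-ratio of $\rho,\rho f_a,\rho f_b,\rho f_af_b$, so

$$\frac{g_b(\rho)}{g_a(\rho)}\cdot\frac{(g_a(\rho)-1)(g_a(\rho f_b)-1)}{(g_b(\rho)-1)(g_b(\rho f_a)-1)}=\frac{f_b(1-f_a)^2}{f_a(1-f_b)^2}.$$

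The right side does not depend on $\rho$. Divide this identity for $\theta'$ by the one for $\theta$, and put

$$Q_a=\frac{\nu_ag_a-1}{g_a-1}=\nu_a+\frac{\nu_a-1}{g_a-1}.$$

By Eq. 12, the function

$$\Psi(\rho)=\log Q_a(\rho)+\log Q_a(\rho f_b)-\log Q_b(\rho)-\log Q_b(\rho f_a)$$

takes the same value at all points $\rho=rf_T$ with $T\subseteq U\setminus\{a,b\}$ and $|T|\le k-3$. The four factors are positive at these points because $g,g'>1$.

Suppose ports $ea$ and $eb$ have different signs. We may assume $\nu_a\ge1\ge\nu_b$, with at least one inequality strict. Regard everything as a function of $\log\rho$, and use Eq. 5.

- If $\nu_a>1$, then $Q_a$ is a positive combination of $\rho^{-1},1,\rho$, so it is strictly log-convex.
- If $\nu_b<1$, then $Q_b$ is strictly concave, so it is strictly log-concave on the interval where it is positive.
- If either $\nu$ equals 1, the corresponding $Q$ is constant.

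Thus $\Psi$ is strictly convex on an interval containing the points above, and it takes no value three times.

In case (a), the sets $T=\emptyset,\{c\},\{c,d\}$ give three distinct points, a contradiction. If the common sign is zero, Lemma 2(a,b) shows that the disease is unchanged.

In case (b), the sets $T=\emptyset$ and $T=\{c\}$ show that $f_c$ is constant on $U\setminus\{a,b\}$. By symmetry so is $f'_c$, and these ten ports have one sign. One of the other two, say $ea$, has a different sign. Repeating the argument with $ea$ and one of the ten shows that $eb$ has their sign.

If that sign is zero, Lemma 2(a,b) leaves only $f_a$ in doubt. Apply Eqs. 4 and 6 to $g_{eb}$ with $T=\{a\}$ and $T=\{a,c\}$. A change in $f_a$ would require both $r^2f_af'_af_ef_b=1$ and $r^2f_af'_af_ef_bf_c^2=1$, which is impossible. ∎

We also need a fork that actually changes. When $f_e=1$ its two diseases can be exchanged, and the next proof perturbs this symmetry.

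**Lemma 8.** *A fork with $|U|=4$ has two settings whose total discrepancy is the same nonzero number on all ports and is zero on every other set. For $|U|=12$, the same holds on sets of size at most four.*

*Proof.* Let $|U|=4$ and $\gamma,w,\omega>0$. Give the large disease $f_e=e^{-4\gamma}$, $f_a=e^{-4w}$ on $U$, and $r=e^{8w+2\gamma}$. Give the small disease $f_a=e^{-4\omega}$ and $r=e^{8\omega}$.

Encode a set $T$ by $\sigma_j=-1$ for $j\in T$ and $\sigma_j=1$ otherwise. Let $\eta=\sum_{a\in U}\sigma_a\in\{0,\pm2,\pm4\}$. Affine functions of $\sigma$ do not affect interactions. Up to such a function, the two terms $\log I_T$ sum to

$$\log\cosh(w\eta+\gamma\sigma_e)+\log\cosh(\omega\eta)=F(\eta)+\sigma_e\psi(\eta),$$

where $F$ is even and $\psi(\eta)=\operatorname{artanh}(\tanh\gamma\tanh w\eta)$ is odd. Consider the smooth map

$$J(\gamma,w,\omega)=\bigl(2\psi(2)-\psi(4),\ F(2)-F(0),\ F(4)-F(0)\bigr).$$

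If two settings have the same $J$, their functions $F+\sigma_e\psi$ differ by a constant plus $\frac12(\psi(2)-\psi'(2))\sigma_e\eta$. The discrepancy is then $2(\psi(2)-\psi'(2))$ on each port and zero elsewhere.

At $\gamma=0$,

$$J=\bigl(0,\ \log(\cosh2w\cosh2\omega),\ \log(\cosh4w\cosh4\omega)\bigr),$$

which is symmetric in $w$ and $\omega$. Let $R(w)=\tanh4w/\tanh2w=2/(1+\tanh^22w)$. This function is strictly decreasing and less than 2. The Jacobian determinant of $J$ at $\gamma=0$ is

$$8\tanh^2(2w)\tanh(2\omega)\,\bigl(2-R(w)\bigr)\bigl(R(\omega)-R(w)\bigr).$$

Fix $w\ne\omega$, and increase the first coordinate of $J(0,w,\omega)$ by a small $\epsilon>0$. By the inverse function theorem, the new value has preimages near both $(0,w,\omega)$ and $(0,\omega,w)$. Both have $\gamma>0$, since $2-R>0$. As $\epsilon\to0$, their values of $\psi(2)/\epsilon$ tend to $1/(2-R(w))$ and $1/(2-R(\omega))$, which differ.

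For $|U|=12$, use the same numerical parameters. The discrepancy of a set of size at most four depends only on its size and on whether it contains $e$, so it is as before. ∎

### 4.2 Computational Complexity

**Theorem 2.** *For every $k\ge4$, including $k=\infty$, deciding $k$-identifiability is coNP-hard. For $k\ge5$, this holds even when every disease has at most five children.*

*Proof.* Call a list of signs *balanced* if all are zero or both $+$ and $-$ occur. These are exactly the sign patterns of real numbers with sum zero.

Given an instance of (B), take a sign variable $x_i$ for each vertex. Require each edge to be balanced, and also each list $(x_i,-x_i,x_{i+1})$, with indices read cyclically. The latter constraints say that $x_i=0$ implies $x_{i+1}=0$. So a nonzero solution is the same as a proper 2-coloring.

A list of two signs is balanced exactly when each is the negative of the other. Using chains as in Lemma 4, we may therefore assume that every constraint has two or three distinct unnegated variables, and that every variable occurs at most three times.

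**The case $k\ge5$.** Give each variable a fork with $|U|=4$, and each constraint a new pair of symptoms. For each occurrence, add a hinge whose ends are an unused port and the constraint's pair. Mask the remaining ports. The sets in the hypotheses of Lemmas 3 and 7 are private.

Suppose all discrepancies through order $k$ vanish. Assign each variable the common sign of its large disease on the ports. A hinge has the opposite sign at its port, and therefore the variable's sign at its other end. Discrepancies at a constraint's pair sum to zero, so all constraints hold.

If every sign is zero, the large diseases are unchanged. Then so are the small diseases, the hinges and the masks. Distinct settings thus give a nonzero solution.

Conversely, take a nonzero solution. Realize each nonzero sign by Lemma 8, exchanging that fork's settings if necessary, and leave any other fork unchanged. For each constraint, choose real numbers with the prescribed signs and sum zero. By Lemma 3, the hinges cancel the ports and deliver these numbers. The masks cancel the unused ports. The two settings are distinct, and their discrepancies vanish at every order.

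**The case $k=4$.** Use forks with $|U|=12$ and make four copies of every constraint, each with its own pair and ports. A nonzero solution gives indistinguishable settings as before.

In the other direction, assign each variable the sign shared by at least eleven of its ports. A constraint involves at most three forks, each with at most one exceptional port. One of its four copies therefore uses no exceptional port, and that copy shows that the constraint holds. If all assigned signs are zero, Lemma 7 again makes the settings equal. ∎

**Corollary 1.** *Fix $3\le k\le\infty$. Unless NP = coNP, no system of polynomial-size certificates, checkable in polynomial time, certifies exactly the $k$-identifiable structures.*

*Proof.* Such a system would place a coNP-hard problem in NP. ∎

## 5 The QMR-DT Network

Halpern & Sontag (2013, Section 4.2) report a schedule of triplets and pairs that determines all but two diseases of QMR-DT. These two share a set $K$ of 60 children, and each has one further child that the other lacks. The authors propose a grid search for their parameters, supported by local identifiability tests. Taking the reported schedule as given, we can say when the search has a unique answer.

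**Theorem 3.** *The QMR-DT structure is 4-identifiable but not 3-identifiable. Third-order moments determine its parameters whenever at least one of the two remaining diseases has failure probabilities that are not all equal on $K$.*

*Proof.* Suppose two settings have the same moments through order three. The schedule shows that all other diseases are unchanged. Each remaining disease then satisfies the condition of Lemma 2, with its unshared child as $z$.

If fourth-order moments also agree, both diseases are unchanged by Lemma 2(b). If instead one has unequal failure probabilities on $K$, it is unchanged by Lemma 2(a). All pair and triplet discrepancies of the other then vanish, so it is unchanged too.

Finally, Lemma 2(c) lets us give the two diseases discrepancies $1$ and $-1$ on the pairs in $K$, and zero on all other pairs and triplets. By Lemma 1, the structure is not 3-identifiable. ∎

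## 6 Discussion

Valid schedules can be strengthened. Lemma 2(b) supplies a new rule, under which one unshared child and fourth-order moments determine a disease with at least four children, and this rule completes QMR-DT. By Corollary 1, however, every efficiently checkable collection of rules misses some identifiable structure, unless NP = coNP.

Our classification is exact only for third-order moments. For fixed $k\ge4$, and for the full distribution when diseases have boundedly many children, the problem is coNP-hard and lies in $\forall\mathbb R$. Extending our proof of completeness would require copying magnitudes, whereas forks copy only signs.

The results concern identifiability at every parameter value and do not imply that generic identifiability is hard. The ambiguous hinges and forks also use priors above $1/2$. Whether identifiability has a simple characterization when all diseases are sufficiently rare remains open.
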